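# Sharp Complexity Thresholds for Sweep Ordering in Overlapping Block Matrix Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic factor of iterative block matrix inversion (IBMI) depends on the order of the update blocks. Nguyen gave an optimal order in closed form for exponential-line matrices, which are tridiagonal, when every block omits exactly one index. We show that neither the bandwidth nor the number of omitted indices can be increased without making the problem NP-hard.

Optimal ordering is NP-hard already for the one-dimensional Poisson matrix $\operatorname{tridiag}(-1,2,-1)$, both for contiguous blocks with unrestricted overlap and for blocks omitting at most two indices. The first case is the ordering problem for the multiplicative Schwarz method on an interval. When every block omits one index, the problem is NP-hard for pentadiagonal matrices, and its contraction exponent has no polynomial-time approximation scheme unless P = NP.

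For pentadiagonal matrices with contiguous blocks, or with blocks omitting at most two indices, it is NP-hard to distinguish instances in which some order gives the exact inverse in one sweep from instances in which no order ever terminates. Both pentadiagonal results hold with condition number arbitrarily close to one. These theorems classify optimal ordering and finite termination for every pair of bounds on the bandwidth and the complement size.

**Keywords:** iterative block matrix inversion, multiplicative Schwarz method, sweep ordering, banded matrix, finite termination, NP-hardness

# 1 Introduction

Iterative block matrix inversion [2] improves an approximate inverse of a symmetric positive definite (SPD) matrix by sweeping through a family of index blocks. Nguyen [1] showed that the asymptotic factor of any given sweep can be computed in advance. He also proved that finding the best order is NP-hard for unrestricted matrices, and solved a tridiagonal case explicitly. How far does that tractable case extend?

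Let $A\succ0$ have order $n$, and put $H=A^{-1}$. For a block $I\subsetneq[n]$ with complement $J$, let $E_J$ be the coordinate embedding and set
$$Q_I=HE_JH_{JJ}^{-1}E_J^\top .$$
A sweep in the order $\pi$ maps the inverse error $E$ to $Q_\pi EQ_\pi^\top$, where $Q_\pi=Q_{I_{\pi(K)}}\cdots Q_{I_{\pi(1)}}$. By [1, Theorem 3.3], its asymptotic *factor* is
$$\gamma(\pi)=\rho(Q_\pi)^2. \tag{1}$$
We call $-\log\gamma(\pi)$ the *contraction exponent*. The matrix $Q_\pi$ is also the error propagator of the multiplicative Schwarz method with exact local solves [3], so our results apply to that method as well.

The solvable case [1, Theorem 8.8] has bandwidth one and complements of size one. The table shows what happens next to it. The statements about approximation concern the exponent and assume P ≠ NP.

| Blocks | Tridiagonal $A$ | Pentadiagonal $A$ |
|---|---|---|
| Singleton complements | closed form [1] | NP-hard; constant ratio attainable, but no approximation scheme |
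| Complements of size at most two | NP-hard | termination NP-complete; no finite ratio |
| Contiguous blocks | NP-hard | termination NP-complete; no finite ratio |

***Contributions and scope.***

We prove three hardness theorems.

1. Theorem 3.4 gives both tridiagonal entries for the fixed model matrix $\operatorname{tridiag}(-1,2,-1)$. The instance is encoded entirely in the positions of the blocks.
2. Theorem 4.3 strengthens the hardness theorem of [1] to well-conditioned pentadiagonal matrices and excludes an approximation scheme.
3. Theorem 5.2 shows that finite termination is NP-complete for pentadiagonal matrices, with contiguous blocks or with complements of size at most two.

Corollary 5.3 collects the resulting classification. We place no bound on the number of blocks containing a given index, and the reductions use this freedom.

***Relation to prior work.***

The closest result is [1, Theorem 8.10], which writes an arbitrary graph into the entries of $H$. That construction is unavailable for banded $A$, because the off-diagonal blocks of $H$ then have bounded rank [4]. Low-dimensional structure often makes longest-tour problems easy, as on a line [5] or in a fixed polyhedral norm [6]. Here rank two already gives hardness, and rank one does so for more general blocks.

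The effect of ordering on relaxation methods has been studied since Varga [7]. Oswald and Zhou [8] bound the rates of random and well-chosen orders, and Yu and Diakonikolas [9] give order-dependent bounds for the Kaczmarz method. These are convergence estimates rather than complexity results. Shah and Urschel [10] prove NP-completeness of a row-ordering problem with a different objective, growth in Gaussian elimination. Our source problems are classical [11–13]. Lemma 4.1 is in the spirit of the hardness of Hamiltonian paths in line graphs [14].

# 2 Ordering problems and the tractable cases

An instance consists of a rational SPD matrix and $K\ge2$ distinct nonempty proper blocks covering $[n]$. An order uses each block once. The *ordering problem* asks whether some order has $\gamma(\pi)\le\tau$, for a given rational $\tau$. The *termination problem* is the case $\tau=0$. By [1, Theorem 6.1], it asks whether some order reaches $A^{-1}$ in finitely many sweeps from every symmetric initial approximation.

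The vector $Q_Ie$ minimizes the $A$-energy among vectors that agree with $e$ on $J$. The factor is unchanged by cyclic rotation of the order and by invertible diagonal congruence of $A$. For singleton complements, [1, Theorem 8.1] gives
$$\gamma(\pi)=\prod_{k=1}^K c_{i_ki_{k+1}}^2,\qquad c_{ij}=\frac{h_{ij}}{\sqrt{h_{ii}h_{jj}}}, \tag{2}$$
where $i_1,\dots,i_K$ are the omitted indices in sweep order and $i_{K+1}=i_1$.

**Proposition 2.1** (Tractable cases)**.**

*(i) For singleton complements and tridiagonal $A$, an optimal order can be found in polynomial time.*

*(ii) For singleton complements and arbitrary $A$, one can decide termination and attain half of the optimal exponent in polynomial time.*

*(iii) For tridiagonal $A$ and arbitrary blocks, an order terminates if and only if every connected component of the graph of $A$ is contained in a block.*

*Proof* By (2), some singleton order terminates exactly when two of the omitted indices have zero coupling. In that case we make them adjacent. Otherwise the weights $-\log|c_{ij}|$ are finite and positive, and the greedy algorithm for the maximum-weight tour attains half of the optimum [15]. This proves (ii).

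If $A$ is also tridiagonal, then $|c_{ij}|=\prod_{k=i}^{j-1}|c_{k,k+1}|$ for $i<j$. The weights are therefore distances on a line, and the alternating order of [1, Theorem 8.8] is optimal. This proves (i).

For (iii), change signs so that the off-diagonal entries of $A$ are nonpositive. Every $Q_I$ acts separately on the components and annihilates any component contained in $I$. If a component meets $J$, then $Q_I$ maps positive vectors on it to positive vectors, since an irreducible SPD matrix with nonpositive off-diagonal entries has a positive inverse. Hence $Q_\pi$ is not nilpotent on a component that meets every complement. □

# 3 Ordering for the one-dimensional Poisson matrix

On a mesh $-1=x_0<x_1<\dots<x_{n+1}=1$, define the tridiagonal SPD matrix $A$ by
$$e^\top Ae=\sum_{i=0}^n\frac{(e(x_{i+1})-e(x_i))^2}{x_{i+1}-x_i},\qquad e(\pm1)=0. \tag{3}$$
On a uniform mesh, $A$ is a multiple of $\operatorname{tridiag}(-1,2,-1)$. The projection $Q_I$ is piecewise linear interpolation at the nodes of $J\cup\{\pm1\}$. In particular, it is a nonnegative matrix. We use the hat functions
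$$\varphi_s(x)=\min\left\{\frac{1+x}{1+s},\frac{1-x}{1-s}\right\},\qquad -1<s<1.$$

## 3.1 Two block families

Fix $m\ge2$ and $0<\delta<1$. Put $\theta=(1-\delta)/(1+\delta)$, and let $0<\eta\le\theta/8$. For distinct $z_1,\dots,z_m\in[-\delta,\delta]$, set
$$u_k=-1+\eta(1+z_k),\qquad v_k=1-\eta(1-z_k).$$
Choose also distinct *central points* $s_i\in[-\delta,\delta]$. We assume that all $u_k$, $v_k$ and $s_i$ are mesh nodes. An open interval denotes the block of nodes inside it.

- **Family C** has contiguous blocks. Its *long blocks* are the intervals $(u_k,v_k)$. There are $m$ positive central points $s$, each giving a *left block* $(-1,s)$, and $m$ negative ones, each giving a *right block* $(s,1)$.
- **Family S** has small complements. Its *long blocks* have complements $\{u_k,v_k\}$. There are $m$ central points $s$, each giving a block with complement $\{s\}$.

Both families are covers with at most $3m$ blocks. Blocks that are not long are called *central*.

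In a cyclic order, the long blocks divide the central blocks into $m$ *gaps*. We call the order *regular* if every gap contains a left and a right block (Family C), or if every gap is nonempty (Family S). By counting, each gap then has exactly two blocks or exactly one block, respectively. In a regular order, let $s_k^-$ and $s_k^+$ be the central points of the blocks immediately before and after long block $k$.

Define the order-independent number
$$\gamma_0=\chi\,\eta^{2m}\prod_{k=1}^m(1-z_k^2)\le\eta^{2m},$$
where $\chi=\prod_i(1-|s_i|)/(1+|s_i|)$ in Family C and $\chi=1$ in Family S.

**Lemma 3.1** (Factor of a regular order)**.** *Every regular order satisfies*
$$\gamma(\pi)=\gamma_0\,e^{O(m\eta/\theta)}\prod_{k=1}^m\cosh^2\bigl(\operatorname{artanh}z_k-\operatorname{artanh}s_k^--\operatorname{artanh}s_k^+\bigr), \tag{4}$$
*with an absolute implied constant.*

*Proof* A gap whose first and last central points are $s$ and $s'$ acts by
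$$e\longmapsto e(s)\,\varphi_s(s')\,\varphi_{s'}.$$
In Family S this is immediate, since $s=s'$. In Family C, suppose that the left block comes first. It makes $e$ linear on $[-1,s]$, which contains $s'$. The right block then makes $e$ linear on $[s',1]$, giving the formula. The other case is symmetric.

Write $s=\tanh\sigma$ and $s'=\tanh\sigma'$. Since $1\pm s=e^{\pm\sigma}/\cosh\sigma$,
$$\varphi_s(s')=e^{-|\sigma-\sigma'|}\,\frac{\cosh\sigma}{\cosh\sigma'}. \tag{5}$$

Now take $s=s_k^-$, $s'=s_k^+$ and $z_k=\tanh\zeta$. Applying long block $k$ to $\varphi_s$ and evaluating at $s'$ gives
$$\frac{v_k-s'}{v_k-u_k}\cdot\frac{\eta(1+z_k)}{1+s}+\frac{s'-u_k}{v_k-u_k}\cdot\frac{\eta(1-z_k)}{1-s}.$$
The two interpolation weights are $(1-s')/2$ and $(1+s')/2$, up to factors $e^{O(\eta/\theta)}$. The value is therefore
$$e^{O(\eta/\theta)}\,\eta\,\frac{\cosh(\zeta-\sigma-\sigma')}{\cosh\zeta}\,\frac{\cosh\sigma}{\cosh\sigma'}. \tag{6}$$

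The sweep has rank one, and its nonzero eigenvalue is the product of the terms (5) and (6) around the cycle. The ratios $\cosh\sigma/\cosh\sigma'$ cancel. In Family C the two points of each gap have opposite signs, so the exponentials in (5) multiply to $\sqrt\chi$. Squaring and using $\cosh^{-2}\zeta=1-z_k^2$ proves (4). □

**Lemma 3.2** (Penalty for irregular orders)**.** *Every order that is not regular satisfies*
$$\gamma(\pi)\ge\tfrac14\,\theta^{6m}\eta^{2m-2}.$$

*Proof* Put $T=\varphi_0$, $P=\min\{1,T/\eta\}$ and $\psi=\varphi_{1-\eta}$. Then $P\ge T$ and $P\ge\psi\ge T/2$. We need three estimates.

First, a central block maps $T$ to at least $\theta T$. Indeed, $T(s)\ge1-\delta$ and $\varphi_s\ge T/(1+\delta)$.

Second, a long block maps $T$ to at least $\theta\eta P$. The image is at least $\eta(1-\delta)$ on $[u_k,v_k]$ and equals $T$ elsewhere.

Third, a long block maps $\psi$ to at least $\theta\psi$. To see this, write $\psi=\min\{f_1,f_2\}$, where $f_1(x)=(1+x)/(2-\eta)$ and $f_2(x)=(1-x)/\eta$. We have $\psi=f_1$ on $[-1,u_k]$, while $f_1(v_k)$ and $f_2(v_k)$ both lie in $[1-\delta,1+\delta]$. Thus the image is at least $\theta f_1$ on $[-1,v_k]$. On $[v_k,1]$ it is either unchanged or at least $\theta f_2$.

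In an irregular order, after reflecting the interval if necessary, some gap is empty or consists only of left blocks. Such a gap fixes $\psi$. Rotate the order to begin with the long block preceding this gap. That block, the gap and the next long block together map $T$ to at least $\theta^2\eta\psi\ge\theta^2\eta T/2$.

Each remaining long block maps $T$ to at least $\theta\eta T$, and each remaining central block maps it to at least $\theta T$. Hence
$$Q_\pi T\ge\tfrac12\,\theta^{3m}\eta^{m-1}T.$$
Since $Q_\pi$ is nonnegative and $T$ is positive at the interior nodes, the same constant bounds $\rho(Q_\pi)$ from below. □

## 3.2 Numerical matching

Give each central block an integer label $\alpha_i$ and each long block an integer label $\beta_k$. In Family C, we require positive labels on left blocks and negative labels on right blocks. Call a regular order *balanced* if every $\beta_k$ is the sum of the labels of the two blocks adjacent to long block $k$.

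**Lemma 3.3** (Hardness of balancing)**.** *For either family, deciding whether a balanced order exists is NP-hard, even with labels bounded by a polynomial in $m$.*

*Proof* Numerical Matching with Target Sums has as input positive integers $a_i,b_i,c_i$, $1\le i\le p$. It asks whether the $a$'s and $b$'s can be paired so that the sums are $c_1,\dots,c_p$. It is strongly NP-complete [11, Problem SP17]. Choose an integer $B$ larger than twice every input number.

For Family C, take $m=p$, left labels $a_i+B$, right labels $b_j-B$ and long labels $c_k$. Two left labels sum to more than $c_k$, and two right labels have a negative sum. In a regular order, each central block is adjacent to exactly one long block. A balanced order therefore gives a matching. Conversely, a matching gives a balanced order by concatenating its triples as left, long, right.

For Family S, take $m=3p$. The central labels are $p$ zeros, the numbers $B+a_i$ and the numbers $3B+b_j$. The long labels are $B+a_i$, $3B+b_j$ and $4B+c_k$. A matching gives a balanced order whose central labels run through the matched triples $0,\ B+a_i,\ 3B+b_j$.

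Conversely, divide a sum of two central labels by $B$. The integer part determines the types of both labels. In a balanced order, the long labels $B+a_i$ and $3B+b_j$ thus use the multiset of nonzero central labels exactly once. Every central block has two long neighbors, so the long labels $4B+c_k$ use this multiset once more. This is a matching. □

**Theorem 3.4** (NP-hard ordering for the Poisson matrix)**.** *The ordering problem is NP-hard for $A=\operatorname{tridiag}(-1,2,-1)$ with contiguous blocks. It is also NP-hard for this matrix with complements of size at most two.*

*Proof* Take labels as in Lemma 3.3. Let $N$ be an integer that bounds $m$ and the absolute values of all labels, and exceeds a sufficiently large absolute constant. Set
$$s_i=\alpha_iN^{-3}+iN^{-7},\qquad z_k=\beta_kN^{-3}+kN^{-7},\qquad \eta=N^{-8},\qquad\delta=2N^{-2}.$$
The terms in $N^{-7}$ make the blocks distinct. All required points lie on the uniform mesh of width $N^{-15}$, so the instance has polynomial size.

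The $k$th argument of $\cosh$ in (4) is $D_kN^{-3}+O(N^{-6})$, where the integer $D_k$ is $\beta_k$ minus the two adjacent labels. Also $m\eta/\theta=O(N^{-7})$. A balanced order therefore has
$$\gamma(\pi)\le\gamma_0\bigl(1+O(N^{-7})\bigr).$$
Since $\cosh^2y\ge1+y^2$, every other regular order has
$$\gamma(\pi)\ge\gamma_0\bigl(1+N^{-6}-O(N^{-7})\bigr).$$
Finally, $\theta^{6m}=1-O(1/N)$, so Lemma 3.2 gives $\gamma(\pi)\ge2\gamma_0$ for irregular orders. The rational threshold $\tau=\gamma_0(1+N^{-6}/2)$ is met exactly by the balanced orders. □

On a graded mesh, the small gap in this proof can be made exponentially large.

**Corollary 3.5** (Inapproximability of the factor)**.** *Fix an integer $C\ge1$. For tridiagonal SPD matrices and either type of blocks in Theorem 3.4, it is NP-hard to approximate $\min_\pi\gamma(\pi)$ within a factor $2^{n^C}$.*

*Proof* For an integer $R\ge2$, define the points by
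$$\frac{1+s_i}{1-s_i}=2^{R\alpha_i}\Bigl(1+\frac{i}{2m}\Bigr),\qquad \frac{1+z_k}{1-z_k}=2^{R\beta_k}\Bigl(1+\frac{k}{2m}\Bigr).$$
Let $\delta$ be their largest absolute value, and take $\eta=\theta^{3m}2^{-R}/(8m)$. Use (3) with only the interior nodes $s_i,u_k,v_k$, so that $n\le4m$.

The $k$th factor $\cosh^2$ in (4) is at most $4$ if $D_k=0$, and at least $2^R/16$ otherwise. Balanced orders thus have $\gamma=O(4^m\gamma_0)$. By Lemmas 3.1 and 3.2, all other orders have $\gamma=\Omega(2^R\gamma_0)$. Take $R=(4m)^C+2m+R_0$ with a large absolute constant $R_0$. All numbers have polynomial bit length. □

# 4 Singleton complements at bandwidth two

We now keep the singleton complements of [1] and increase the bandwidth. A pentadiagonal matrix cannot realize an arbitrary pattern of small inverse couplings. We show that it can realize adjacency between the arcs of an acyclic digraph, and that this is enough.

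## 4.1 Path covers of arc graphs

Let $p(G)$ be the least number of vertex-disjoint paths covering the vertices of a graph $G$. Single vertices count as paths.

Given $G=(V,E)$ with $V=\{1,\dots,\nu\}$, direct every edge toward its larger endpoint. Let $d_v$ be the resulting in-degree of $v$. For each $v$, add one *entry arc* from a new node $0$ to $v$, and $d_v$ *exit arcs* from $v$. The heads of the exit arcs are distinct new nodes $\nu+1,\dots,\nu+|E|$.

Let $G'$ have these $N=\nu+2|E|$ arcs as its vertices. Two arcs are adjacent when the head of one is the tail of the other. We say that this adjacency *sits at* their common node, which belongs to $V$.

**Lemma 4.1** (Preservation of path covers)**.** *We have $p(G')=p(G)$.*

*Proof* Take a path cover of $G$ with edge set $F$. Suppose that $j\in\{0,1,2\}$ arcs of $F$ leave $v$. Consider the $d_v+1$ arcs with head $v$ on one side, and these $j$ arcs together with the $d_v$ exit arcs on the other. They span a complete bipartite subgraph of $G'$.

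This subgraph has a Hamiltonian path with $j$ ends on the second side and $2-j$ ends on the first. We may choose the ends to include the arcs of $F$ incident with $v$. Gluing these local paths along $F$ covers $G'$ with one path for each original path. Hence $p(G')\le p(G)$.

Conversely, take a cover of $G'$ by $k$ paths. For each arc $e$, let $\delta_e$ be two minus its degree in the cover. The values $\delta_e$ sum to two along each path. For $e\in E$, let $t_e$ count the cover edges at $e$ that sit at its tail. Let $\Gamma$ be the multigraph on $V$ with $t_e$ copies of each $e\in E$.

Counting the cover edges that sit at $v$ from both sides gives
$$\deg_\Gamma(v)-2=\sum_{e\text{ an exit arc of }v}\delta_e-\sum_{e\text{ with head }v}\delta_e. \tag{7}$$
Assign each exit arc to its tail and every other arc to its head. Arcs that are adjacent in the cover are assigned to equal or adjacent vertices of $\Gamma$. Thus each path is assigned to a single component $U$ of $\Gamma$. If $U$ receives $k_U$ paths, then $k_U\ge1$ because of the entry arcs, and (7) gives
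$$\tfrac12\sum_{v\in U}|\deg_\Gamma(v)-2|\le k_U.$$

It remains to cover $U$ by at most $k_U$ paths. If $U$ is a cycle or a doubled edge, one path suffices. Otherwise, select $\min\{2,\deg_\Gamma(v)\}$ edges at each vertex, and keep the edges selected at both ends. Choose the selection that leaves the fewest cycles.

Suppose a cycle remains. Some vertex $v$ on it has an unselected edge. Select that edge at $v$ in place of a cycle edge $vw$. The old cycle now lies in a component in which $w$ has degree one, so that component is a path. No new cycle appears, contradicting minimality.

The kept edges therefore form paths. At most $\sum_v(\deg_\Gamma(v)-2)_+$ edges were discarded, so the number of paths is at most
$$|U|-\tfrac12\sum_{v\in U}\deg_\Gamma(v)+\sum_{v\in U}(\deg_\Gamma(v)-2)_+=\tfrac12\sum_{v\in U}|\deg_\Gamma(v)-2|\le k_U.$$
Summing over the components proves $p(G)\le k$. □

## 4.2 Pentadiagonal realization

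**Lemma 4.2** (Realization of arc adjacencies)**.** *Fix $\kappa_0>1$, and let $N$ be sufficiently large. Let $(b_k,a_k)$, $1\le k\le N$, be distinct integer pairs with $0\le b_k<a_k\le N$ and $b_1\le\dots\le b_N$. One can compute in polynomial time a rational pentadiagonal SPD matrix of order $2N$, with $\kappa_2(A)\le\kappa_0$, such that for $i<j$*
$$-\log_2|c_{ij}|=\begin{cases}N^3+O(N\log N),&(i,j)=(2k-1,2l-1)\text{ and }a_k=b_l,\\ O(N\log N),&\text{otherwise.}\end{cases} \tag{8}$$

*Proof* Put $\varepsilon=N^{-20}$, $\eta=2^{-N^3}$, $(b_{N+1},a_{N+1})=(N+1,N+2)$ and $a_k'=a_k+\eta$. Define
$$q(t)=\binom t1,\qquad f(t)=\binom1{-t},\qquad R=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Then $Rq(t)=f(t)$ and $q(t)^\top f(t')=t-t'$. Set
$$\Sigma_k=\frac{q(a_k')q(a_k')^\top}{a_k'-b_k}+N^4q(b_k)q(b_k)^\top .$$
We have $\Sigma_kf(b_k)=q(a_k')$, $\|\Sigma_k\|_2=O(N^6)$ and $\det\Sigma_k\ge N^4$. It follows that $W_{k+1}:=\Sigma_{k+1}-\varepsilon^2\Sigma_k$ is positive definite.

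Let $X_1$ be a centered Gaussian vector with covariance $\Sigma_1$. Let $X_{k+1}$ be $\varepsilon X_k$ plus independent centered Gaussian noise with covariance $W_{k+1}$. Then $\operatorname{Cov}(X_k,X_l)=\varepsilon^{l-k}\Sigma_k$ for $k\le l$. Define
$$x_k=f(b_k)^\top X_k,\qquad y_k=g_k^\top X_k,$$
where
$$g_k=RW_{k+1}f(b_{k+1})=f(a_{k+1}')-\varepsilon^2R\Sigma_kf(b_{k+1})=f(a_{k+1})+O(N^{-33}).$$
Since $a_{k+1}>b_k$, the matrix $F_k$ with rows $f(b_k)^\top$ and $g_k^\top$ is invertible. Let $H$ be the covariance matrix of $(x_1,y_1,\dots,x_N,y_N)$, and put $A=H^{-1}$.

*Bandwidth.* By the Markov property, $A$ is block tridiagonal, with off-diagonal blocks $-\varepsilon F_k^{-\top}W_{k+1}^{-1}F_{k+1}^{-1}$. Only the $(1,2)$ entry of such a block lies outside the five central diagonals. The first column of $F_k^{-1}$ is orthogonal to $g_k$, and hence parallel to $W_{k+1}f(b_{k+1})$. The second column of $F_{k+1}^{-1}$ is orthogonal to $f(b_{k+1})$. That entry therefore vanishes.

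*Couplings.* For $k\le l$,
$$\operatorname{Cov}(x_k,x_l)=\varepsilon^{l-k}(a_k-b_l+\eta). \tag{9}$$
To handle the variables $y_k$, put
$$S_k(t)=\frac{(a_k-a_{k+1})(a_k-t)}{a_k-b_k}+N^4(b_k-a_{k+1})(b_k-t).$$
This is the value of $f(a_{k+1})^\top\Sigma_kf(t)$ at $\eta=0$.

We claim that $|S_k(t)|\ge1$ whenever $t$ is $a_l$ or $b_l$ with $l>k$. If $t\ne b_k$, the second term has modulus at least $N^4$ and the first is $O(N^2)$. If $t=b_k$, the sorting forces $b_{k+1}=b_k$. Then $S_k(t)=a_k-a_{k+1}$ is a nonzero integer, because the pairs are distinct.

For $k<l$, we have
$$\operatorname{Cov}(y_k,x_l)=\varepsilon^{l-k}\bigl(S_k(b_l)+o(1)\bigr),\qquad \operatorname{Cov}(y_k,y_l)=\varepsilon^{l-k}\bigl(S_k(a_{l+1})+o(1)\bigr).$$
For $j\le k$, we have
$$\operatorname{Cov}(x_j,y_k)=\varepsilon^{k-j}\bigl(a_j-a_{k+1}+\varepsilon^2f(a_j')^\top\Sigma_kf(b_{k+1})\bigr).$$
The last parenthesis has modulus at least $1/2$ if $a_j\ne a_{k+1}$. Otherwise it equals $\varepsilon^2(S_k(b_{k+1})+o(1))$.

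All variances lie between $1$ and $N^{O(1)}$. Thus every normalized coupling involving some $y_k$ has modulus at least $N^{-O(N)}$. Together with (9), this proves (8).

*Conditioning.* We have $\operatorname{Cov}(x_k,y_k)=O(N)$ and $\operatorname{Var}y_k\ge N^4/2$. Covariances between variables with subscripts $k<l$ are $O(\varepsilon^{l-k}N^8)$. The matrix $(c_{ij})$ therefore has absolute off-diagonal row sums $O(1/N)$. Scaling $H$ by rational approximations to $h_{ii}^{-1/2}$ gives $\kappa_2(A)\le\kappa_0$, without changing the bandwidth or the $c_{ij}$. All entries have polynomial bit length. □

**Theorem 4.3** (Pentadiagonal singleton ordering)**.** *Fix $\kappa_0>1$. For the blocks $[n]\setminus\{i\}$, $i\in[n]$, and pentadiagonal SPD matrices with $\kappa_2(A)\le\kappa_0$, the ordering problem is NP-hard. Moreover, there is an absolute constant $c>0$ such that it is NP-hard to find an order whose exponent is at least $1-c$ times the optimum.*

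*Proof* Given $G$, apply Lemma 4.2 to the vertices of $G'$, written as pairs (tail, head) and sorted by tail. The exceptional pairs in (8) are exactly the edges of $G'$. Let $h(\pi)$ count these pairs on the cycle of $\pi$. By (2),
$$-\log_2\gamma(\pi)=2N^3\bigl(h(\pi)+o(1)\bigr), \tag{10}$$
uniformly in $\pi$.

The cycle also visits the even indices, so its exceptional pairs form disjoint paths in $G'$. Conversely, every path cover of $G'$ extends to an order. Lemma 4.1 gives
$$\max_\pi h(\pi)=N-p(G).$$
For large $N$, the threshold $\tau=2^{-N^3(2N-3)}$ can therefore be met exactly when $G$ has a Hamiltonian path. Deciding this is NP-complete [11].

The traveling-salesperson problem with distances one and two is MAX SNP-hard even when the pairs at distance one form a graph $G$ of bounded degree [13]. By [16], its optimum is NP-hard to approximate within some constant ratio greater than one. That optimum differs from $\nu+p(G)$ by at most one. Hence there is $c_1>0$ such that estimating $p(G)$ within $c_1\nu$ is NP-hard on these graphs.

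By (10), an order attaining $1-c$ times the optimal exponent satisfies
$$p(G)\le N-h(\pi)\le p(G)+cN+1.$$
Bounded degree gives $N=O(\nu)$, so a sufficiently small $c$ yields such an estimate. □

# 5 Finite termination at bandwidth two

By Proposition 2.1, termination is easy to decide in the settings of both preceding sections. It becomes hard when the two restrictions are relaxed together. The construction sends the residual along two chains whose contributions can cancel.

## 5.1 Two interfering chains

Let $g_1,\dots,g_R$ be positive integers dividing an integer $M\ge2$. Put $L=2R+1$, fix a rational $0\le\eta\le1$, and define
$$\omega_1=\dots=\omega_R=1,\qquad \omega_{R+i}=g_i\quad(1\le i\le R),\qquad \omega_L=\frac{1+\eta}{M^2}.$$
Let $c=c_0/M$, where $0<c_0\le1/2$ is a rational constant.

Take independent centered Gaussian Markov chains $x_1,\dots,x_L$ and $y_1,\dots,y_L$ with unit variances and
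$$\operatorname{Cov}(x_k,x_{k+1})=c\,\omega_{k+1}/\omega_k,\qquad \operatorname{Cov}(y_k,y_{k+1})=c.$$
These correlations are at most $c_0$. With further independent standard normal variables $\xi$ and $\xi'$, set
$$s=c(x_1+y_1)+\xi,\qquad t=c(x_L-y_L)+\xi'.$$

Let $H$ be the covariance matrix of $(s,x_1,y_1,\dots,x_L,y_L,t)$, and put $A=H^{-1}$. The quadratic form in the joint density is a sum of squares, each involving indices at distance at most two. Thus $A$ is rational and pentadiagonal, and $\|A-I\|_2=O(c_0)$.

Divide the indices into levels $\Lambda_0=\{s\}$, $\Lambda_k=\{x_k,y_k\}$ and $\Lambda_{L+1}=\{t\}$. Both of the following families contain the two *end blocks*, whose complements are $\{s\}$ and $\{t\}$. Each has one further block for every level $1\le k\le2R$.

- In the first family, block $k$ has complement $\Lambda_k$.
- In the second family, block $k$ consists of all indices after $\Lambda_k$ if $k\le R$, and all indices before $\Lambda_k$ if $k>R$.

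The first family has complements of size at most two. The second has contiguous blocks.

For distinct levels $k_1,\dots,k_j\in[2R]$, with $j\ge0$, consider the walk $W=(1,k_1,\dots,k_j,L)$. Let $|W|$ be the sum of its step lengths. Put $\epsilon_i=1$ if $R+i$ is a local maximum of $W$, put $\epsilon_i=-1$ if it is a local minimum, and put $\epsilon_i=0$ otherwise. Define
$$\Phi(W)=\frac{c^{2+|W|}}{1+2c^2}\left(\frac{1+\eta}{M^2}\prod_{i=1}^Rg_i^{2\epsilon_i}-1\right). \tag{11}$$

**Lemma 5.1** (Two-walk return formula)**.** *For either family and every order,*
$$\gamma(\pi)=\Phi(W)^2\,\Phi(W')^2 .$$
*Here $W$ records the levels to which the residual is moved on its way from $s$ to $t$. The walk $W'$ records, in reverse, the levels on the way back.*

*Proof* An update maps the residual $z=Ae$ to $E_JH_{JJ}^{-1}E_J^\top Hz$. Suppose that $z$ is supported on one level $\Lambda_k$. If $\Lambda_k\subseteq J$, then $z$ is unchanged.

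Otherwise $J$ lies on one side of $\Lambda_k$. Let $\Lambda_l$ be its nearest level. The Markov property gives
$$H_{J\Lambda_k}=H_{J\Lambda_l}H_{\Lambda_l\Lambda_l}^{-1}H_{\Lambda_l\Lambda_k}.$$
The new residual is therefore supported on $\Lambda_l$, and is obtained by applying $H_{\Lambda_l\Lambda_l}^{-1}H_{\Lambda_l\Lambda_k}$. Only one block can move the residual to a given level, so the levels visited are distinct.

For $1\le k\le l\le L$, the transfer in either direction is
$$D_{kl}=D_{lk}=c^{\,l-k}\operatorname{diag}(\omega_l/\omega_k,\,1).$$
A passage from $s$ to $t$ through $k_1,\dots,k_j$ multiplies the residual by
$$\frac{c^2}{1+2c^2}\begin{bmatrix}1&-1\end{bmatrix}D_{Lk_j}\cdots D_{k_11}\begin{bmatrix}1\\1\end{bmatrix}=\Phi(W).$$
The return passage has the same form, because the transfers are diagonal.

Rotate the order so that the block with complement $\{s\}$ comes last. The residual map of the sweep is similar to $Q_\pi$, and its range is supported on $s$. Its only possible nonzero eigenvalue is $\Phi(W)\Phi(W')$. □

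## 5.2 Hardness and classification

**Theorem 5.2** (NP-complete finite termination)**.** *Fix $\kappa_0>1$. Consider pentadiagonal SPD matrices with $\kappa_2(A)\le\kappa_0$, and either contiguous blocks or complements of size at most two.*

*(i) The termination problem is NP-complete. It is NP-hard even to distinguish instances with $Q_\pi=0$ for some order from instances with $\gamma(\pi)>0$ for every order.*

*(ii) For every fixed integer $C\ge1$, it is NP-hard to attain $n^{-C}$ times the optimal exponent, even on instances in which no order terminates.*

*Proof* Membership in NP follows by testing whether $Q_\pi^n=0$.

For hardness we use Exact Cover [12]. Given subsets $S_1,\dots,S_m$ of a finite set $U$, it asks whether some of them partition $U$. Assign the first $|U|+m$ primes to the symbols $p_u$, $u\in U$, and $q_1,\dots,q_m$. Put $R=2m$ and
$$g_{2i-1}=q_i\prod_{u\in S_i}p_u,\qquad g_{2i}=q_i,\qquad M=\prod_{i=1}^mq_i\prod_{u\in U}p_u.$$
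Choose $c_0$ so small that $\kappa_2(A)\le\kappa_0$. The construction takes polynomial time.

Consider the equation
$$\prod_{i=1}^Rg_i^{\epsilon_i}=M,\qquad\epsilon_i\in\{-1,0,1\}. \tag{12}$$
The prime $q_i$ forces $\epsilon_{2i-1}+\epsilon_{2i}=1$, so both exponents lie in $\{0,1\}$. The primes $p_u$ then say that the sets with $\epsilon_{2i-1}=1$ partition $U$. Thus (12) is solvable exactly when an exact cover exists.

For (i), take $\eta=0$. If there is no exact cover, then (11) never vanishes, and Lemma 5.1 gives $\gamma(\pi)>0$ for every order.

If (12) has a solution, begin with the end block whose complement is $\{s\}$. For each $i$ with $\epsilon_i=1$, apply block $R+i$ and then block $i$. Next apply the other end block, and finish in any order. The first update moves every residual to $s$. The ensuing walk has local maxima at the selected levels $R+i$ and visits no other level in $\{R+1,\dots,2R\}$. Hence $\Phi(W)=0$, and the second end block annihilates the residual. This proves $Q_\pi=0$.

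For (ii), take $0<\eta\le M^{-2R-2}/4$. The parenthesis in (11) equals $\eta$ when (12) holds. Otherwise $M^{-2}\prod_ig_i^{2\epsilon_i}$ is a ratio of distinct positive integers not exceeding $M^{2R+2}$. The parenthesis then has modulus at least $M^{-2R-2}/2$. In particular, no order terminates.

Since $|W|\le L^2$, we can compute an integer $P$, polynomially bounded and independent of $\eta$, such that $-\log_2\gamma(\pi)\le P$ for all orders when no exact cover exists. Enlarge $P$ so that $2^{-P}\le M^{-2R-2}/4$, and set $\eta=2^{-n^CP}$.

The transfer product in Lemma 5.1 shows that $|\Phi|\le1$. If an exact cover exists, the order constructed above therefore has $\gamma(\pi)\le\eta^2$. Any order attaining $n^{-C}$ times the optimal exponent then has $-\log_2\gamma\ge2P$. Its factor can be computed exactly by Lemma 5.1, which decides the instance. □

**Corollary 5.3** (Classification by bandwidth and complement size)**.** *Fix integers $w,r\ge1$. Restrict to matrices with $a_{ij}=0$ for $|i-j|>w$, and to complements of size at most $r$.*

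*(i) The ordering problem is solvable in polynomial time if $w=r=1$, and is NP-hard otherwise.*

*(ii) The termination problem is solvable in polynomial time if $w=1$ or $r=1$, and is NP-complete otherwise.*

*Proof* Proposition 2.1 gives the algorithms. Theorems 3.4 and 4.3 give the hard cases of (i), and Theorem 5.2 gives those of (ii). □

# 6 Conclusion

Unless P = NP, bandwidth one with singleton complements is the only pair of such bounds under which IBMI sweeps can be ordered optimally in polynomial time. For contiguous blocks, and for complements of size two, the problem is hard even for the one-dimensional Poisson matrix. At bandwidth two, these block families also make termination hard to decide and rule out any finite approximation ratio for the contraction exponent.

Two questions are left open. For tridiagonal matrices, Corollary 3.5 concerns the factor and does not exclude a good approximation of the exponent. Our contiguous blocks also overlap heavily, so the reductions do not settle the case in which each index belongs to a bounded number of blocks.
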